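# A Short Proof for Ground-Set-Cost Budgeted Maximum Coverage on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a graph whose vertices carry non-negative costs and profits, together with a budget $B$. The task is to choose edges so that the covered vertices cost at most $B$ and yield as much profit as possible. Van Heuven van Staereling, de Keijzer and Schäfer showed that this problem has a polynomial-time $(1-1/\sqrt e)/2$-approximation algorithm. We give a short, self-contained proof of their theorem, with the better factor $1/(3+\varepsilon)$ for any $\varepsilon\in(0,1]$. The algorithm guesses one edge and one number, and then visits each vertex once to test the sign of a sum. The proof needs no decomposition into stars, no knapsack subroutine and no greedy recurrence.

**Keywords** Maximum coverage problem · Approximation algorithms · Knapsack with neighbour constraints · Threshold algorithms

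## 1 Introduction

An instance of the *ground-set-cost budgeted maximum coverage problem (GBMC)* consists of a hypergraph $G=(V,E)$, costs $c:V\to\mathbb R_{\ge0}$, profits $p:V\to\mathbb R_{\ge0}$ and a budget $B\ge0$. A set $T\subseteq E$ pays the cost and earns the profit of every vertex that it covers, counting each vertex once. It is *feasible* if it pays at most $B$. We seek a feasible set of maximum profit.

This paper concerns the case in which $G$ is a graph. The first main result of van Heuven van Staereling, de Keijzer and Schäfer [1, Theorem 3] is that this case can be approximated in polynomial time within a factor of $(1-1/\sqrt e)/2\approx0.197$. The obstacle is that profit per unit of cost, or *cost-efficiency*, is a misleading guide both for single edges and for whole neighbourhoods.

**Example 1** Take a star whose centre has cost $k$ and profit $0$, and whose $k$ leaves each have cost $1$ and profit $1$. A single edge has cost-efficiency $1/(k+1)$, and the whole star has cost-efficiency $1/2$. If $B=2k$, the whole star is feasible, so judging it edge by edge underrates it by a factor of $(k+1)/2$. If $B=k+1$, only one edge fits, so judging it as a whole overrates it by the same factor.

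The proof in [1] responds by repeatedly searching for a nearly most cost-efficient *feasible* star, which is a knapsack-type problem. We avoid this search. Once the costliest edge $h$ of an optimal solution has been guessed, all costlier edges can be discarded. Reserving $c(h)$ from the budget then serves two purposes. The reserve is enough to pay for the centre of any remaining star. It also loses nothing in the comparison with the optimum, which pays for $h$ too.

**Our Contributions** We prove the theorem of [1] for graphs, with arbitrary non-negative costs and profits, and with the factor $1/(3+\varepsilon)$ (Section 2). The algorithm lists edges in one pass over the vertices, without checking feasibility. The analysis has two steps.

1. Either some feasible stretch of the list is profitable, or the whole list is feasible (Lemma 2).
2. The whole list misses little of the optimal profit (Lemma 3).

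The proof uses no external results. We do not treat the separate results of [1] on hypergraphs.

**Related Work** The proof in [1] decomposes an optimal solution into stars and passes to an exponentially large instance of budgeted maximum coverage. It constructs an approximate cost-efficiency oracle for that instance, analyses the oracle through a fractional relaxation, and extends the greedy recurrence of Khuller, Moss and Naor [2] to such oracles.

On graphs without isolated vertices, GBMC is the general undirected *1-neighbour knapsack problem* of Borradaile, Heeringa and Wilfong [3]. Their factor $\frac{1-\varepsilon}{2}(1-1/e^{1-\varepsilon})$, which tends to about $0.316$, also implies the theorem. Their proof likewise uses a star decomposition and the greedy recurrence, with two oracles built from the knapsack FPTAS. Cohen and Katzir [4] and Cellinese et al. [5] give greedy algorithms for more general problems in which elements are assigned to bins. In Section 3 we note that [4] yields a better factor than ours. Our contribution is therefore the simplicity of the proof.

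Several of our ingredients are borrowed. Making one pass with a threshold based on a guessed optimal value is familiar from streaming submodular maximization [6]. Yu, Xu and Cui [7] and McGregor and Vu [8] obtain the factor $1/3-\varepsilon$ in this way when the selected objects have additive costs, and our two steps follow the outline of their analyses. Guessing the costliest member of an optimal solution is a standard device (see, e.g., [9, Section 3]). Letting the surplus of its neighbours pay for a centre resembles the rule for opening facilities in [10]. What we add is the observation that, with $c(h)$ reserved, such a pass copes with vertex costs and needs no optimization over stars.

**Preliminaries** From now on $G$ is a graph with $n$ vertices and $m$ edges, and an edge is a set of two vertices. For a function $f$ on $V$ and $U\subseteq V$, we put $f(U)=\sum_{v\in U}f(v)$. For an edge set $T$, we write $\cup T$ for the set of vertices that it covers, and put $c(T)=c(\cup T)$ and $p(T)=p(\cup T)$. Thus $p(X\cup Y)\le p(X)+p(Y)$ for edge sets $X,Y$.

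We first delete all edges of cost more than $B$, and then all isolated vertices. This leaves the feasible solutions unchanged and makes every single edge feasible. Let $P$ be the largest profit of a remaining vertex. We assume that some remaining vertex has positive profit, since otherwise the empty solution is optimal.

## 2 GBMC on Graphs

This section establishes the following theorem.

**Theorem 1** *For every $\varepsilon\in(0,1]$, GBMC on graphs has a deterministic $1/(3+\varepsilon)$-approximation algorithm that uses $\mathcal O(mn^3/\varepsilon)$ arithmetic operations and comparisons.*

Taking $\varepsilon=1$ gives the factor $1/4>(1-1/\sqrt e)/2$, and hence [1, Theorem 3]. We analyse one pass over the vertices in Section 2.1 and choose its parameters in Section 2.2.

### 2.1 Scanning with a Fixed Threshold

**Definition 1** (scan) Let $h\in E$ and $t>0$. Put $\mu=(B-c(h))/t\ge0$, and define the *surplus* of a vertex $v$ by

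$$
w(v)=\begin{cases}0&\text{if } v\in h,\\ \mu\, p(v)-c(v)&\text{otherwise.}\end{cases}
$$

The *scan* for $(h,t)$ builds a list $T$ of edges as follows.

1. Discard all edges that cost more than $h$, and start $T$ with the single edge $h$.
2. Visit each vertex $v\in V$ once, in any order. Let $L_v$ be the set of neighbours $u$ of $v$ that have $w(u)\ge0$ and are not yet covered by $T$. If
$$w(v)+w(L_v)\ge0,$$
then *accept* $v$ and append its *star*, consisting of the edges $\{v,u\}$ with $u\in L_v$, to $T$. Otherwise *reject* $v$.

A *block* is a non-empty set of consecutive edges of $T$.

The set $L_v$ always refers to the moment at which $v$ is visited. It may be empty, in which case nothing is appended.

**Lemma 2** *If every feasible block has profit at most $t/2$, then the whole list $T$ is feasible.*

**Proof** Call a block $X$ *balanced* if $c(X)\le c(h)+\mu\,p(X)$. We use the following fact twice.

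$(*)$ *A balanced block that is the union of two feasible blocks is feasible.*

Indeed, such a block has profit at most $t$, so it costs at most $c(h)+\mu t=B$.

First consider a non-empty star appended at a vertex $v$. We have $c(v)\le c(h)$ by Step 1, and $c(u)\le\mu\,p(u)$ for all $u\in L_v$. So every initial segment of the star is balanced. Single edges are feasible, and applying $(*)$ one edge at a time shows that the star is feasible.

Next consider the total surplus of the covered vertices. It starts at $0$. Appending a non-empty star at $v$ adds $w(L_v)\ge0$ if $v$ was already covered, and $w(v)+w(L_v)\ge0$ otherwise. After every visit, the covered set $S$ therefore satisfies $c(S\setminus h)\le\mu\,p(S\setminus h)$, so the list built so far is balanced. Starting from $h$ and applying $(*)$ one star at a time shows that $T$ is feasible. $\square$

**Lemma 3** *If $h$ is a costliest edge of a feasible solution $T^*$, then $p(T^*)\le p(T)+t$.*

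**Proof** Let $D$ be the set of vertices covered by $T^*$ but not by the final list $T$. It suffices to show that $p(D)\le t$, so assume $D\ne\emptyset$. Let $R$ be the set of rejected vertices in $\cup T^*$. A rejected vertex has negative surplus, so it lies neither in $h$ nor in any $L_v$, and it is never covered. Hence $R\subseteq D$.

Let $u\in D\setminus R$. Since $u$ was accepted but is not covered, $L_u$ is empty, and so $w(u)\ge0$. Take an edge $\{u,v\}\in T^*$. This edge survives Step 1 and $u$ is never covered, so $u\in L_v$. Accepting $v$ would have covered $u$, so $v\in R$.

Thus $R\neq\emptyset$, and the sets $L_v$ with $v\in R$ cover $D\setminus R$. All members of these sets have non-negative surplus, which gives

$$
w(D)=w(R)+w(D\setminus R)\le\sum_{v\in R}\bigl(w(v)+w(L_v)\bigr)<0.
$$

Since $D$ and $h$ are disjoint subsets of $\cup T^*$, it follows that

$$
\mu\,p(D)<c(D)\le B-c(h)=\mu t.
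$$

The strict inequality excludes $\mu=0$, and so $p(D)<t$. $\square$

### 2.2 Proof of Theorem 1

Algorithm $\mathcal S$ has two steps.

1. Run the scan for every $h\in E$ and every $t=j\varepsilon P$ with $j\in\{1,\dots,\lceil 2n/\varepsilon\rceil\}$.
2. Output a most profitable feasible block among all blocks of all the resulting lists.

Let $A$ be the profit of the output. Every single edge is a feasible block of some list, so $P\le A\le nP$. Hence one of the values $t$ in Step 1 satisfies

$$
2A\le t\le 2A+\varepsilon P\le(2+\varepsilon)A.
$$

Let $h$ be a costliest edge of an optimal solution $T^*$, and let $T$ be the list for $(h,t)$. Every feasible block of $T$ has profit at most $A\le t/2$. By Lemma 2, $T$ is itself a feasible block, so $p(T)\le A$. Lemma 3 now gives

$$
p(T^*)\le p(T)+t\le(3+\varepsilon)A.
$$

There are $\mathcal O(mn/\varepsilon)$ scans, and each takes $\mathcal O(n+m)$ operations. Every appended edge covers a new vertex, so a list has fewer than $n$ edges. All its blocks can be evaluated in $\mathcal O(n^2)$ operations, by extending edge by edge from each starting position. The total is $\mathcal O(mn^3/\varepsilon)$. For rational input and rational $\varepsilon$, all numbers that occur have polynomial bit length. $\square$

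## 3 Discussion

The factor in Theorem 1 is not the best attainable. We close by recording how a heavier tool gives more. This remark plays no part in the proof above.

In the *generalized maximum coverage problem*, each bin has an overhead weight, and each element has a positive profit and a non-negative weight in each bin. One opens some bins and assigns some elements, each to one open bin. The aim is to maximize the profit of the assignment while the overheads and element weights sum to at most a given budget. Cohen and Katzir [4] give a polynomial-time $(1-1/e-\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.

GBMC on graphs reduces to this problem with the same budget. The elements are the vertices of positive profit. Each ordered pair $(v,u)$ of adjacent vertices is a bin with overhead $c(v)+c(u)$. In this bin an element $x$ has profit $p(x)$. Its weight is $0$ if $x\in\{v,u\}$, it is $c(x)$ if $x$ is another neighbour of $v$, and it is $B+1$ otherwise.

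Given a selection within the budget, take for each open bin $(v,u)$ the edge $\{v,u\}$ and the edges from $v$ to the other elements assigned to that bin. This gives a feasible edge set with at least the same profit. Conversely, in an inclusion-minimal optimal edge set every edge has an endpoint of degree one, so the set consists of vertex-disjoint stars. Opening one bin per star gives a selection within the budget with the same profit.

The factor $1-1/e-\varepsilon$ thus carries over to GBMC on graphs. That route leaves the work to the greedy analysis and partial enumeration of [4], whereas the theorem of [1] needs only Lemmas 2 and 3.

## References

1. van Heuven van Staereling, I., de Keijzer, B., Schäfer, G.: The ground-set-cost budgeted maximum coverage problem. *Theory Comput. Syst.* **69**, 39 (2025). Preliminary version in MFCS 2016
2. Khuller, S., Moss, A., Naor, J.: The budgeted maximum coverage problem. *Inf. Process. Lett.* **70**(1), 39–45 (1999)
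3. Borradaile, G., Heeringa, B., Wilfong, G.: The knapsack problem with neighbour constraints. *J. Discrete Algorithms* **16**, 224–235 (2012). arXiv:0910.0777
4. Cohen, R., Katzir, L.: The generalized maximum coverage problem. *Inf. Process. Lett.* **108**(1), 15–22 (2008)
5. Cellinese, F., D'Angelo, G., Monaco, G., Velaj, Y.: Generalized budgeted submodular set function maximization. In: Proceedings of MFCS 2018, article 31. arXiv:1808.03085
6. Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., Krause, A.: Streaming submodular maximization: massive data summarization on the fly. In: Proceedings of KDD 2014, pp. 671–680
7. Yu, Q., Xu, E.L., Cui, S.: Streaming algorithms for news and scientific literature recommendation: submodular maximization with a $d$-knapsack constraint. arXiv:1603.05614 (2016)
8. McGregor, A., Vu, H.T.: Better streaming algorithms for the maximum coverage problem. arXiv:1610.06199 (2016)
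9. Chekuri, C., Quanrud, K., Zhang, Z.: On approximating partial set cover and generalizations. arXiv:1907.04413 (2019)
10. Jain, K., Vazirani, V.V.: Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* **48**(2), 274–296 (2001)
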